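# A conservation law for a subspace minimization conjugate gradient method without line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace minimization conjugate gradient (SMCG) method of Liu, Ni, Liu and Sun (J. Optim. Theory Appl. 200, 820–851, 2024) minimizes a two dimensional strictly convex quadratic in three steps, if the first line search is exact and the later stepsizes are one. We determine what happens when the first line search is inexact. Although the method stores only one pair of vectors, it never forgets that error: an explicit function of the last step and the last two gradients is conserved up to sign. The iteration is therefore integrable, and for almost every start its convergence factor is an explicit integral. A relative error $\delta$ in the first stepsize gives a permanent factor of order $\sqrt{|\delta|}$. When the largest eigenvalue is one and the condition number $\kappa$ grows, the worst of these factors is $\exp(-(\gamma+o(1))/\ln\kappa)$, where $\gamma=\frac{\pi^2}{2}+6\ln^2\frac{1+\sqrt5}{2}$. The law persists asymptotically for nonquadratic functions under a nondegeneracy condition. For quadratics of any dimension, we prove that the underlying memoryless BFGS iteration converges if the largest eigenvalue is less than 3, which is sharp, and that the SMCG iteration converges if it is less than 2.

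## 1 Introduction

This paper concerns the unconstrained problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is smooth with gradient $g$. We write $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$.

SMCG methods take their directions from $\mathrm{Span}\{g_k,s_{k-1}\}$. Yuan and Stoer [13] chose the direction by minimizing a quadratic model, which requires an estimate of the curvature along $g_k$. Liu, Ni, Liu and Sun [9] avoided this estimate by projecting the memoryless BFGS direction of Perry [10] and Shanno [12],
$$d_k^{PS}=-g_k+\left[\frac{g_k^Ty_{k-1}}{s_{k-1}^Ty_{k-1}}-\Big(\tau_k+\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}\Big)\frac{g_k^Ts_{k-1}}{s_{k-1}^Ty_{k-1}}\right]s_{k-1}+\frac{g_k^Ts_{k-1}}{s_{k-1}^Ty_{k-1}}y_{k-1}.\tag{1.1}$$
With unit stepsizes and no restart or truncation, their iteration is
$$x_{k+1}=x_k+d_k,\qquad d_k=P_kd_k^{PS},\qquad \tau_k=1,\qquad k\ge1,\tag{1.2}$$
where $P_k$ is the orthogonal projector onto $\mathrm{Span}\{g_k,s_{k-1}\}$. If these two vectors are parallel, the coefficient formulae of [9] are undefined and we take $P_k=I$. We allow any $x_1\ne x_0$, the standard choice being
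$$x_1=x_0-(1+\delta)\alpha^Cg_0,\tag{1.3}$$
where $\alpha^C$ is the exact (Cauchy) stepsize and $\delta>-1$ is the relative error.

Theorem 2.1 of [9] states that, for $\delta=0$, the iteration minimizes a two dimensional strictly convex quadratic within three steps. This property motivates the choice of $\tau_k$ in [9] and the recent extension [8]. Dai and Kou [4] had obtained two dimensional termination for the model-based SMCG method. Ansari-Önnestam and Forsgren [2] obtained termination without exact line search, using a different method that stores curvature along two directions. None of these results describes (1.2) when $\delta\neq0$.

This raises a simple question: *what remains of the finite termination when the single line search is inexact?* One might expect a memoryless method to lose all trace of its first step. We show instead that this step fixes a constant of motion, which determines the rate of convergence.

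Rates that depend on the starting point are known for steepest descent [1], and were observed numerically for Anderson acceleration [5]. The Barzilai–Borwein method, in contrast, is generically superlinear in the plane [3]. The structure found here is of the type studied by Quispel, Roberts and Thompson [11], and integrals conserved only by an iterate of a map appear in [7]. Linearizing such maps by an elliptic integral goes back to Jacobi's proof of Poncelet's theorem; see [6]. To our knowledge, this structure has not been noticed in memoryless BFGS or SMCG methods.

Section 2 derives the conservation law. Section 3 gives the exact rate, its dependence on the condition number, and the results for higher dimensions and general functions. Section 4 contains an example, and Section 5 concludes.

## 2 The conservation law of the method without line search

Except in Section 3.4, we take $f(x)=\frac12x^TAx$, where $A$ is symmetric positive definite with extreme eigenvalues $a<b$, and we set $\kappa=b/a$. Placing the minimizer at the origin loses no generality. The iteration stops if $x_k=0$.

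### 2.1 The search direction and its properties

Write $s=s_{k-1}$ and $y=y_{k-1}$, and denote
$$\xi_k=\frac{g_k^Ts}{s^Ty},\qquad \hat x_k=x_k-\xi_ks,\qquad \hat g_k=g_k-\xi_ky,\qquad \tilde g_k=P_k\hat g_k .$$
Thus $\hat x_k$ minimizes $f$ on the line through $x_{k-1}$ and $x_k$, and $\hat g_k$ is the gradient there. Denote also
$$z_k=\tilde g_k-\frac{\tilde g_k^Ty}{s^Ty}s,\qquad \nu_k=\frac{\|(I-P_k)y\|^2}{s^Ty}.$$

**Lemma 2.1** *Let $P_k$ be any orthogonal projector whose range contains $g_k$ and $s$. Then*
$$d_k=-(1+\nu_k)\xi_ks-z_k,\tag{2.1}$$
$$s^TAz_k=0,\quad \hat g_k^Tz_k=\|\tilde g_k\|^2,\quad \|z_k\|_A^2\le b\|\tilde g_k\|^2,\quad \nu_k\le b,\quad \nu_k\xi_k^2s^Ty\le\|\hat g_k\|^2.\tag{2.2}$$

*Proof* Formula (1.1) reads $d_k^{PS}=-\xi_ks-\hat g_k+(\hat g_k^Ty/s^Ty)s$. Since $\hat g_k-\tilde g_k=-\xi_k(I-P_k)y$, we have
$$(\hat g_k-\tilde g_k)^Ty=-\xi_k\nu_ks^Ty,\qquad \|\hat g_k-\tilde g_k\|^2=\nu_k\xi_k^2s^Ty.$$
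These give (2.1) and the last inequality in (2.2). The other relations hold because $\hat g_k^Ts=0$, $\|y\|^2\le b\,s^Ty$, and $z_k$ is the component of $\tilde g_k$ that is $A$-orthogonal to $s$. ∎

We also have $g_k^Td_k=-\xi_k^2s^Ty-\|\hat g_k\|^2<0$ when $g_k\ne0$, so the iteration is well defined.

### 2.2 The conserved quantity

From here through Section 3.2, let $n=2$ and $A=\mathrm{diag}(a,b)$. Then $P_k=I$. For $p(\varphi)=(\cos\varphi,\sin\varphi)^T$ and $q(\varphi)=(-\sin\varphi,\cos\varphi)^T$, put
$$m(\varphi)=q^TAq=a\sin^2\varphi+b\cos^2\varphi,\qquad r(\varphi)=q^TAp=(b-a)\sin\varphi\cos\varphi .$$
Note that $r^2=(m-a)(b-m)$. Define $\varphi_k$ (modulo $\pi$), $t_k$ and $h_k$ by
$$A^{1/2}s_{k-1}\parallel p_k,\qquad A^{1/2}x_k=t_kp_k+h_kq_k,$$
where $p_k,q_k,m_k,r_k$ are the values at $\varphi_k$. We call the start *regular* if $t_1h_1\neq0$. Let $[u,v]=\det(u,v)$, and denote
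$$K_k=\frac{m_kh_k}{t_k}-\frac{t_k}{h_k}+r_k,\qquad W_k=f(x_k)f(\hat x_k)=\tfrac14h_k^2(h_k^2+t_k^2),\tag{2.3}$$
$$\Lambda(\varphi,K)=\frac{(1-m(\varphi))^4}{(1+m(\varphi))^2+(K-r(\varphi))^2}.$$

**Theorem 2.1** *If the start is not regular, the iteration (1.2) reaches the minimizer by $x_3$. If it is regular, then $x_{k+1}=0$ exactly when $m_k=1$. As long as the iterates are nonzero,*
$$K_k=\sqrt{ab}\left(\frac{[s_{k-1},g_k]}{s_{k-1}^Tg_k}+\frac{s_{k-1}^Tg_k}{[g_{k-1},g_k]}\right),\tag{2.4}$$
$$K_{k+1}=-K_k,\qquad W_{k+1}=\Lambda(\varphi_k,K_k)\,W_k.\tag{2.5}$$

*Proof* We have $A^{1/2}\hat x_k=h_kq_k$, and hence $A^{1/2}z_k=m_kh_kq_k$. By (2.1),
$$A^{1/2}s_k=-(t_kp_k+m_kh_kq_k),\qquad A^{1/2}x_{k+1}=(1-m_k)h_kq_k.\tag{2.6}$$
If $h_1=0$, then $x_2=0$. If $t_1=0$, then $x_2\parallel s_1$, so $h_2=0$ and the iteration ends by $x_3$. The latter is the case treated in [9].

Suppose that $t_kh_k\ne0$. By (2.6) we may take $\varphi_{k+1}=\varphi_k+\theta_k$, where $|\theta_k|<\pi/2$ and $\tan\theta_k=T_k:=m_kh_k/t_k$. Then
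$$t_{k+1}=(1-m_k)h_k\sin\theta_k,\qquad h_{k+1}=(1-m_k)h_k\cos\theta_k .$$
Both vanish if $m_k=1$. Otherwise neither vanishes, and $t_{k+1}/h_{k+1}=T_k$. With $T_0=t_1/h_1$, we obtain
$$T_{k-1}T_k=m_k,\qquad T_k-T_{k-1}=K_k-r_k.\tag{2.7}$$

For any angles $\varphi$ and $\varphi'=\varphi+\theta$ with $T=\tan\theta\neq0$, expand $q(\varphi)^TAq(\varphi')$ in each of the two frames. This yields
$$\frac{m(\varphi)}{T}-r(\varphi)=\frac{q(\varphi)^TAq(\varphi')}{\sin\theta}=\frac{m(\varphi')}{T}+r(\varphi').\tag{2.8}$$
Taking $\varphi=\varphi_k$ and $\varphi'=\varphi_{k+1}$ gives $T_{k-1}-r_k=T_{k+1}+r_{k+1}$. By (2.7), this says $K_k+K_{k+1}=0$. Moreover,
$$\frac{W_{k+1}}{W_k}=\frac{(1-m_k)^4}{(1+T_{k-1}^2)(1+T_k^2)},$$
and by (2.7) the denominator equals $(1+m_k)^2+(K_k-r_k)^2$.

Finally, write $A^{1/2}s_{k-1}=\sigma p_k$. Then
$$s_{k-1}^Tg_k=\sigma t_k,\qquad \sqrt{ab}\,[s_{k-1},g_k]=\sigma(r_kt_k+m_kh_k),\qquad [g_{k-1},g_k]=-\sqrt{ab}\,\sigma h_k,$$
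which gives (2.4). ∎

**Remark 1** Consider the start (1.3), where $g_0$ is not an eigenvector, so that $r_1\ne0$. The vector $A^{1/2}x_0$ is parallel to $A^{-1}p_1$, and hence to $m_1p_1-r_1q_1$. The step multiplies its $p_1$-component by $-\delta$. Thus $t_1/h_1=\delta m_1/r_1$ and
$$K_1=\frac{(1+\delta)r_1}{\delta}-\frac{\delta m_1}{r_1}.\tag{2.9}$$
The termination theorem of [9] corresponds to the level $K=\infty$.

### 2.3 The motion of the search directions

By (2.7), all $T_k$ have the same sign. A reflection in an eigenvector changes the signs of $\varphi_k$, $T_k$ and $K_k$, so we assume $T_k>0$. Denote
$$D_K(\varphi)=\sqrt{(K-r(\varphi))^2+4m(\varphi)},\qquad Z(K)=\int_0^\pi\frac{d\psi}{D_K(\psi)},\qquad U_K(\varphi)=\frac1{Z(K)}\int_0^\varphi\frac{d\psi}{D_K(\psi)} .$$
Then $T_{k-1}+T_k=D_{K_k}(\varphi_k)$. Therefore $\varphi_{k+1}=F_{K_k}(\varphi_k)$, where
$$F_K(\varphi)=\varphi+\arctan\tfrac12\big(D_K(\varphi)+K-r(\varphi)\big).$$

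**Lemma 2.2** *There is an even, nonconstant, real analytic function $\omega$ such that*
$$U_K\big(F_{-K}(F_K(\varphi))\big)=U_K(\varphi)+\omega(K)\qquad\text{for all }\varphi,K.$$
*In particular, the set $E=\{K:\omega(K)\in\mathbb Q\}$ is countable.*

*Proof* Let $\varphi'=F_K(\varphi)$ and $T=\tan(\varphi'-\varphi)$. By (2.8), the pair $(\varphi,\varphi')$ lies on the level $G=K$ of
$$G(\varphi,\varphi')=T-\frac{m(\varphi)}T+r(\varphi)=T-\frac{m(\varphi')}T-r(\varphi').\tag{2.10}$$
Differentiate the first expression in $\varphi'$ and the second in $\varphi$. We obtain
$$F_K'(\varphi)=\frac{T+m(\varphi')/T}{T+m(\varphi)/T}=\frac{D_{-K}(\varphi')}{D_K(\varphi)} .$$
Since $D_{-K}(\varphi)=D_K(-\varphi)$, the function $Z$ is even. Hence $U_{-K}\circ F_K-U_K$ is a constant $c_K$, analytic in $K$. The asserted identity holds with $\omega(K)=c_K+c_{-K}$.

To see that $\omega$ is not constant, take $\varphi=0$, $\varphi'=F_K(0)$ and $\varphi''=F_{-K}(\varphi')$. The tangents of the two increments have product $m(\varphi')$ and sum $D_{-K}(\varphi')$, so $\cot\varphi''=(1-m(\varphi'))/D_{-K}(\varphi')$. As $K\to+\infty$,
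$$\varphi'=\frac\pi2+O(K^{-1}),\qquad \varphi''=\frac\pi2-\frac{1-a}K+O(K^{-2}),\qquad \frac K{D_K}=1+\frac rK+O(K^{-2}).$$
It follows that
$$\omega(K)=\frac12+\frac{a+b-2}{2\pi K}+O(K^{-2}).$$
A constant $\omega$ would therefore require $a+b=2$ and $\omega(0)=\frac12$.

Since $U_0(\pi/2)=\frac12$, the latter means that $\varphi''=\pi/2$ when $K=0$. By (2.10), the two increments then have tangents $\sqrt b$ and $\sqrt a$, so $ab=1$. Together with $a+b=2$, this contradicts $a<b$. ∎

**Remark 2** Lemma 2.2 contains a closure theorem of Poncelet type. If the directions of one run are periodic, then so are those of every nonterminating run with the same $|K_1|$.

## 3 Convergence Analysis

### 3.1 The exact convergence factor

Denote
$$R(K)=\exp\left(\frac1{4Z(K)}\int_0^\pi\frac{\ln\Lambda(\varphi,K)}{D_K(\varphi)}\,d\varphi\right).\tag{3.1}$$
The integrand has at most logarithmic singularities, so $0<R(K)<\infty$. The substitution $\varphi\mapsto-\varphi$ shows that $R$ is even.

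**Theorem 3.1** *Let $n=2$. For almost every $(x_0,\delta)$, the iteration (1.2)–(1.3) satisfies*
$$\lim_{k\to\infty}\|x_k\|^{1/k}=R(K_1).\tag{3.2}$$
*If $1\notin[a,b]$, then (3.2) holds for every regular start with $K_1\notin E$. For fixed $x_0$ that is not an eigenvector, as $\delta\to0$,*
$$R(K_1)\sim\frac{\big|\sqrt{1-a}+\sqrt{1-b}\big|^2}{4\sqrt{|r_1|}}\,\sqrt{|\delta|},\tag{3.3}$$
*where principal complex square roots are used.*

*Proof* Fix $K_1=K\notin E$. The ratios $|t_k/h_k|$ are at most $\max D_K$, so $W_k$ is comparable to $\|x_k\|^4$. By (2.5), it suffices to find the limiting average of $\ln\Lambda(\varphi_k,K_k)$.

By Lemma 2.2, the sequences $U_K(\varphi_{2j+1})$ and $U_{-K}(\varphi_{2j})$ are orbits of an irrational rotation modulo 1. If $1\notin[a,b]$, then $\ln\Lambda$ is continuous. Weyl's equidistribution theorem shows that the averages over odd and over even indices both tend to $4\ln R(K)$.

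If $1\in[a,b]$, only countably many $\varphi_1$ lead to some $m_k=1$. Birkhoff's ergodic theorem gives the same limits for almost every $\varphi_1$.

Thus (3.2) holds for almost every $(\varphi_1,K_1)$. The angle $\varphi_1$ is a locally invertible smooth function of the direction of $x_0$. By (2.9), $\partial K_1/\partial\delta=-r_1/\delta^2-m_1/r_1\neq0$. Hence the exceptional pairs $(x_0,\delta)$ form a null set.

As $|K|\to\infty$, we have $Z(K)D_K\to\pi$ uniformly. Therefore
$$|K|^{1/2}R(K)\to\exp\Big(\frac1\pi\int_0^\pi\ln\big|(1-a)\sin^2\varphi+(1-b)\cos^2\varphi\big|\,d\varphi\Big)=\frac{|\sqrt{1-a}+\sqrt{1-b}|^2}4,$$
where the integral is evaluated by Jensen's formula. Since $K_1\sim r_1/\delta$, we obtain (3.3). ∎

**Remark 3** No bound on $b$ is assumed. Since $|r|\le(b-a)/2$, (2.5) shows that every run with
$$|K_1|>\tfrac12(b-a)+\max\{(1-a)^2,(1-b)^2\}$$
converges. One sufficiently accurate line search thus makes the unit-step iteration converge, however badly $f$ is scaled.

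### 3.2 Dependence on the condition number

Denote
$$\gamma(b)=6\,\mathrm{arsinh}^2\frac{\sqrt b}2-2\,\mathrm{Re}\left(\mathrm{arcosh}^2\frac{\sqrt{(1-b)(b+4)}}2\right),$$
with principal branches. In particular,
$$\gamma(1)=\frac{\pi^2}2+6\ln^2\frac{1+\sqrt5}2\approx6.32 .$$

**Theorem 3.2** *Let $n=2$ and fix $b\in(0,3)$.*

*(i) There is $C=C(b)$ such that, for every start and every $\varepsilon\in(0,1)$, we have $f(x_k)\le\varepsilon f(x_1)$ whenever $k\ge C(1+\ln\kappa)(1+\ln\varepsilon^{-1})$.*

*(ii) As $\kappa\to\infty$,*
$$\sup_KR(K)=\exp\Big(-\frac{\gamma(b)+o(1)}{\ln\kappa}\Big).\tag{3.4}$$
*The same formula holds for $R(K)$ whenever $K=O(\kappa^{-1/2})$.*

*Proof* With $D=D_K(\varphi)$, we have $D^2\ge4m$ and
$$\Lambda=\frac{(1-m)^4}{(1-m)^2+D^2}\le\frac{(1-m)^4}{(1+m)^2}<1\qquad(0<m<3).\tag{3.5}$$
At $m=0$ the middle expression is also less than 1 when $D>0$. By compactness of $[0,b]$, for each $d>0$ there is $\lambda(d)<1$, independent of $a$ and $K$, such that
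$$D\ge d\quad\Longrightarrow\quad\Lambda\le\lambda(d).\tag{3.6}$$

(i) We may assume that the start is regular. Put $d=\frac12\min\{1,\sqrt b\}$, and consider a block of consecutive indices with $D_j:=T_{j-1}+T_j<d$. Write $\varphi_j=\pi/2+\psi_j$. Then
$$\max\{a,\ b\sin^2\psi_j\}\le m_j\le D_j^2/4.$$
Thus $|\sin\psi_j|<\frac14$ and $0<\theta_j<\frac12$. After one shift by a multiple of $\pi$, the $\psi_j$ of the block increase within $(-\arcsin\frac14,\arcsin\frac14)$. At interior indices,
$$\psi_{j+1}-\psi_{j-1}\ge\frac\pi4D_j\ge\frac\pi2\sqrt{m_j}\ge\max\{\sqrt a,\ \sqrt b\,|\psi_j|\}.$$
So at most six indices have $|\psi_j|\le\sqrt a$. On either side of zero, $|\psi_j|$ changes by a factor of at least $1+\sqrt b$ in two steps. The block therefore has length $O(1+\ln\kappa)$.

By (3.5) and (3.6), $W_k$ never increases, and it contracts by $\lambda(d)$ once in every $O(1+\ln\kappa)$ steps. Since $f(x_{k+1})=(1-m_k)^2f(\hat x_k)\le4\sqrt{W_k}$ and $\sqrt{W_1}\le f(x_1)$, assertion (i) follows.

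(ii) Put $\ell=-\frac14\ln\Lambda$ and $N=\int_0^\pi\ell\,d\varphi/D$, so that $-\ln R=N/Z$. We proceed in three steps.

(a) *The limit $(a,K)\to(0,0)$.* With $\varphi=\pi/2+\psi$, the number $D$ is the norm of
$$\big(K+(b-a)\sin\psi\cos\psi,\ \ 2\sqrt a,\ \ 2\sqrt{b-a}\,\sin\psi\big).$$
For $|\psi|\le\eta$ and $a\le\eta$, the triangle inequality gives $D=(1+O(\eta))\tilde D$, where
$$\tilde D^2=(K+b\psi)^2+4a+4b\psi^2=b(b+4)\Big(\psi+\frac K{b+4}\Big)^2+4a+\frac{4K^2}{b+4}.$$
For $\eta\le|\psi|\le\pi/2$, we have $D\ge2\sqrt b\sin\eta$. Integrating, and then letting $\eta\to0$, we find
$$Z\sim\frac{-\ln(a+K^2)}{\sqrt{b(b+4)}}.\tag{3.7}$$

Where $m\le\frac12$, (3.5) gives $0\le\ell\le D^2+m\le\frac54D^2$. Where $m\ge\frac12$, we have $D\ge\sqrt2$, and $\ln|1-m|$ stays bounded in $L^2(0,\pi)$ as $a\to0$. Hence $\ell/D$ is uniformly integrable, and $N$ tends to its value $N_0>0$ at $a=K=0$.

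(b) *The value of $N_0$.* Let $\zeta=\mathrm{arsinh}(\sqrt b/2)$, so that $(1+b)\cosh\zeta=\cosh3\zeta$. For $a=K=0$, substitute $\tan\varphi=\sinh u/\cosh\zeta$. Then
$$\frac{d\varphi}D=\frac{du}{\sqrt{b(b+4)}},\qquad 1-m=\frac{\sinh^2u+(1-b)\cosh^2\zeta}{\sinh^2u+\cosh^2\zeta},$$
$$(1+m)^2+r^2=\frac{\sinh^2u+\cosh^23\zeta}{\sinh^2u+\cosh^2\zeta}.$$
We claim that, for real $v$,
$$J(v):=\int_{\mathbb R}\ln\left|\frac{\sinh^2u+v}{\cosh^2u}\right|du=2\,\mathrm{Re}\big(\mathrm{arcosh}^2\sqrt v\big).$$
Both sides vanish at $v=1$. For $v>1$, the substitution $w=\tanh u$ gives
$$J'(v)=\int_{-1}^1\frac{dw}{v+(1-v)w^2}=\frac{2\,\mathrm{arcosh}\sqrt v}{\sqrt{v(v-1)}},$$
which proves the claim there. The version with the complex logarithm continues analytically to $\mathbb C\setminus(-\infty,0]$. Taking real parts and boundary values gives the remaining cases. Therefore
$$\sqrt{b(b+4)}\,N_0=\tfrac14J(\cosh^23\zeta)+\tfrac34J(\cosh^2\zeta)-J\big((1-b)\cosh^2\zeta\big)=\gamma(b).$$

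(c) *The supremum.* By (a) and (b),
$$-\ln R(K)\sim\frac{\gamma(b)}{-\ln(a+K^2)}\qquad\text{as }(a,K)\to(0,0).$$
This proves the assertion for $K=O(\sqrt a)$. Given $\eta>0$, it also yields $K_0>0$ such that $-\ln R(K)\ge(\gamma(b)-\eta)/\ln(1/a)$ for $|K|\le K_0$ and small $a$.

For the other values of $K$, note that $r^2\le bm$ implies $|K|\le|K-r|+|r|\le2D$. By (3.6), $R(K)\le\lambda(K_0/2)^{1/4}<1$ for $|K|\ge K_0$, uniformly in $a$. This proves (3.4). ∎

**Remark 4** The slow levels arise from ordinary starts. Fix $g_0$, not an eigenvector, and a first stepsize different from the limit of $\alpha^C$ as $a\to0$. Then $m_1$ has order $a$ and $|r_1|$ has order $\sqrt a$, so $K_1=O(\kappa^{-1/2})$ by (2.9). For comparison, when $b=1$ the gradient method with unit steps has factor $1-1/\kappa$.

### 3.3 Quadratics of arbitrary dimension

The bound 3 in (3.5) exceeds the familiar bound 2 for the gradient method. We now show that it is sharp, and that for the direction (1.1) it holds in every dimension.

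**Theorem 3.3** *Let $n\ge2$ and $x_1\neq x_0$.*

*(i) If $b<3$ and $P_k=I$ for all $k$, then $\Phi_k=f(x_k)+4f(\hat x_k)$ satisfies*
$$\Phi_{k+1}\le\frac{\Phi_k}{1+a(3-b)/10}.$$

*(ii) If $b<2$, the projected iteration (1.2) converges R-linearly. More precisely, $f(\hat x_{k+2})\le(1-c/\kappa)f(\hat x_k)$ with $c=c(b)>0$, and $\|g_{k+1}\|\le5\|\hat g_k\|$.*

*(iii) Let $n=2$ and $3<a<b\le4$. For every $x_0\ne0$ that is not an eigenvector, there is $\delta\in(-1,0)$ for which (1.2)–(1.3) diverges geometrically.*

*Proof* (i) Here $\nu_k=0$, $\tilde g_k=\hat g_k$ and $x_{k+1}=\hat x_k-z_k$. The vector $x_k-\hat x_k$ is $A$-orthogonal to both $\hat x_k$ and $z_k$. Hence
$$f(x_{k+1})=f(\hat x_k)-\|\hat g_k\|^2+\tfrac12\|z_k\|_A^2,$$
$$4f(\hat x_{k+1})\le4f\Big(\frac{x_k+x_{k+1}}2\Big)=f(x_k)+3f(\hat x_k)-2\|\hat g_k\|^2+\tfrac12\|z_k\|_A^2 .$$
Adding these and using (2.2) gives $\Phi_{k+1}\le\Phi_k-(3-b)\|\hat g_k\|^2$. The first identity and $2af(\hat x_k)\le\|\hat g_k\|^2\le2bf(\hat x_k)$ also give
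$$\Phi_{k+1}\le5f(x_{k+1})\le20f(\hat x_k)\le10\|\hat g_k\|^2/a.$$
The two estimates imply (i).

(ii) Let $\Delta_k=f(\hat x_k)-f(\hat x_{k+1})$. By (2.1), the line through $x_k$ and $x_{k+1}$ contains $v_k=\hat x_k-z_k/(1+\nu_k)$. Since $\hat x_{k+1}$ minimizes $f$ on this line, (2.2) yields
$$\Delta_k\ge\frac{2-b}6\|\tilde g_k\|^2+\frac12\|v_k-\hat x_{k+1}\|_A^2 .$$
Consequently, with $C$ depending only on $b$,
$$\|\tilde g_k\|+\|\hat g_{k+1}-\hat g_k\|\le C\sqrt{\Delta_k}.\tag{3.8}$$

Multiplying (2.1) by $A$ gives
$$(1+\nu_k)\hat g_k=g_{k+1}+\nu_kg_k+Az_k.\tag{3.9}$$
By (2.2), $\nu_k\|g_k-\hat g_k\|\le b\|\hat g_k\|$ and $\|Az_k\|\le b\|\tilde g_k\|$. Thus $\nu_k\|g_k\|\le4\|\hat g_k\|$ and $\|g_{k+1}\|\le5\|\hat g_k\|$.

Take the inner product of (3.9) with $\hat g_k$, and use $\hat g_j^Tg_j=\tilde g_j^Tg_j$ for $j=k,k+1$. We obtain
$$\|\hat g_k\|\le6\|\tilde g_k\|+5\|\tilde g_{k+1}\|+5\|\hat g_{k+1}-\hat g_k\|.$$
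Together with (3.8), this gives $2af(\hat x_k)\le C'(\Delta_k+\Delta_{k+1})$, which proves (ii).

(iii) By (2.9), $K_1=0$ when $m_1\delta^2=r_1^2(1+\delta)$. This equation has a root in $(-1,0)$. For $m\in[a,b]$,
$$(m-1)^4-(m+1)^2=m(m-3)(m^2-m+2)>(m-a)(b-m)=r^2 .$$
Hence $\min_\varphi\Lambda(\varphi,0)>1$, and $W_k$ grows geometrically by (2.5). ∎

The example in (iii) can be placed in an invariant plane of a larger matrix. So the constant 3 in (i) cannot be increased in any dimension $n\ge2$.

### 3.4 General nonlinear functions

**Assumption 3.1** The function $f:\mathbb R^2\to\mathbb R$ has a Lipschitz continuous Hessian near $0$, and $g(0)=0$. The matrix $A=\nabla^2f(0)$ has eigenvalues $0<a<b$ with $1\notin[a,b]$.

We define $\varphi_k$, $t_k$, $h_k$, $K_k$ and $W_k$ from $x_{k-1}$ and $x_k$ as before, using the model $\frac12x^TAx$.

**Theorem 3.4** *Let Assumption 3.1 hold. Let $(\bar x_0,\bar x_1)$ be a regular start whose value $\bar K=K_1$ satisfies $\max_\varphi\Lambda(\varphi,\bar K)<1$; this is automatic if $b<3$ or $|\bar K|$ is large. For small $\varepsilon>0$, the iteration (1.2) started at $(\varepsilon\bar x_0,\varepsilon\bar x_1)$ converges to $0$, and*
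$$(-1)^{k-1}K_k\to K_\infty=\bar K+O(\varepsilon).$$
*If $K_\infty\notin E$, then $\|x_k\|^{1/k}\to R(K_\infty)$.*

*Proof* Suppose that $|K_k|\le|\bar K|+1$ and that $e_k=\|x_{k-1}\|+\|x_k\|$ is small. We have $y_{k-1}=(A+O(e_k))s_{k-1}$ and $g_k=(A+O(e_k))x_k$. By (1.1), $x_{k+1}$ differs by $O(e_k)\|x_k\|$ from the point $x^+$ that the quadratic model would produce.

By (2.7), $|t/h|$ is bounded above and away from zero at both $x_k$ and $x^+$. Since $m$ is bounded away from 1, (2.6) shows that $\|x^+\|$ and $\|x^+-x_k\|$ are comparable to $\|x_k\|$. The perturbation thus changes the directions of the new point and the new step by $O(e_k)$. It follows that $t/h$ keeps its sign, say positive, and that
$$K_{k+1}=-K_k+O(e_k),\qquad\varphi_{k+1}=F_{K_k}(\varphi_k)+O(e_k),\qquad \frac{W_{k+1}}{W_k}=\Lambda(\varphi_k,K_k)(1+O(e_k)).\tag{3.10}$$

Choose $\eta>0$ and $\lambda<1$ so that the last ratio is at most $\lambda^4$ whenever $e_k\le\eta$ and $\big||K_k|-|\bar K|\big|\le\eta$. As long as these two conditions hold, $e_k\le C\varepsilon\lambda^k$, because $W_k$ is comparable to $\|x_k\|^4$. The total change of $(-1)^{k-1}K_k$ is then $O(\varepsilon)$. For small $\varepsilon$, induction shows that the conditions hold for all $k$. Hence $x_k\to0$ and $(-1)^{k-1}K_k=K_\infty+O(\lambda^k)$.

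By (3.10) and Lemma 2.2, for odd $k$,
$$U_{K_\infty}(\varphi_{k+2})=U_{K_\infty}(\varphi_k)+\omega(K_\infty)+O(\lambda^k).$$
The same holds for even $k$ with $-K_\infty$. The errors are summable, so each subsequence is asymptotic to an orbit of the rotation. Since $\ln\Lambda$ is continuous, the equidistribution argument of Theorem 3.1 completes the proof. ∎

## 4 Numerical example

We illustrate Theorem 2.1 in exact arithmetic. Take $A=\mathrm{diag}(1,2)$, $g_0=(1,1)^T$ and first stepsize $1/2$, so that $\delta=-1/4$. The table lists the two terms of (2.4) and their sum.

| $k$ | $s_{k-1}$ | $g_k$ | first term | second term | $K_k/\sqrt2$ |
|---|---|---|---|---|---|
| 1 | $(-1,-1)/2$ | $(1,0)/2$ | $-1$ | $1/2$ | $-1/2$ |
| 2 | $(-11,1)/18$ | $(-1,1)/9$ | $-5/6$ | $4/3$ | $1/2$ |
| 3 | $(520,-502)/5043$ | $(-121,-1331)/15129$ | $-51/41$ | $61/82$ | $-1/2$ |

Direct evaluation gives $W_1=1/96$ and $W_2=1/53136$. Their ratio $W_2/W_1=2/1107$ agrees with (2.5), where $m_1=4/3$ and $r_1=\sqrt2/3$.

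## 5 Conclusion and Discussion

The finite termination found in [9] is the limiting level of a conserved quantity. On the finite levels the search directions rotate, and for almost every start the convergence factor is (3.1). This gives the permanent effect of one inexact line search and the logarithmic dependence on the condition number. It also identifies the sharp stability bound 3.

These results concern the basic iteration (1.2), without the restarts and truncation of the full algorithm in [9]. The conservation law is proved in two dimensions only. For $n\ge3$ the projection is no longer the identity, and Theorem 3.3 places the stability bound of the projected method between 2 and 3. We have not determined whether it equals 3.
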